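# On the Optimal Second-Order Delay of Long-Packet Streaming Codes in Multi-Hop Erasure Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source streams messages at rate $R$ through $L$ independent links with i.i.d. packet erasures, where link $l$ delivers with probability $q_l$. We determine, to second order, the least deadline $\Delta^*$ at which some code has slot error probability at most $\varepsilon$. Suppose that packets may be arbitrarily long, that all $q_l$ lie in a fixed compact subinterval of $(R,1)$, and that $\ln L\ll\ln(1/\varepsilon)\ll L$. Then
$$\Delta^*=\sum_{l}\frac{1-q_l}{q_l-R}+(1+o(1))\,V^{1/3}\Big(\tfrac34\ln\tfrac1\varepsilon\Big)^{2/3},\qquad V=\frac{(1-R)^2}{R}\sum_l\frac{q_l(1-q_l)}{(q_l-R)^3}.$$
The lower bound holds for all codes, even if every node knows all erasures in advance. The matching code uses no feedback, and its headers count against its rate. Hence, in this regime, feedback improves neither term. The code gradually spreads each message over a period much longer than the second-order term and gathers it again before the destination, without decoding at any relay.

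**Index Terms.** Streaming codes, multi-hop relay networks, random linear coding, second-order asymptotics.

## I. Introduction

Interactive video and remote control need every message by a deadline, and their packets often cross many lossy links. Streaming codes meet such deadlines without retransmission requests. This paper asks how short the deadline can be when the route is long and the erasures are random.

### A. Streaming Codes for Adversarial Channels

Martinian and Sundberg [2] constructed low-delay codes for burst erasures on one link. Fong et al. [3] treated two links with bounded numbers of erasures. Later schemes let a relay adapt to upstream erasures and describe its choices in a header [4], [5]. Our relays are adaptive in the same sense.

### B. Streaming Codes for Stochastic Channels

Su et al. [6] computed the error probability of random linear streaming codes on one link. Huang et al. [1], our starting point, considered $L$ links with i.i.d. erasures and a large field. They study one code, in which each node mixes everything it holds, using matrices whose size is exponential in $L$. They leave open what the best code can achieve.

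For a fixed number of hops, Ogbe et al. [7] study delay through error exponents. For one link, Lee et al. [8] study moderate deviations, and Sahai [9] shows that feedback can improve the error exponent at a fixed deadline.

### C. Long Line Networks

Domanovitz et al. [10] found the first-order delay of a packet stream sent with acknowledgments. Without feedback, Chen and Wang [11] and Scarlett [12] characterized the first-order delay of a single message of sublinear length. For a batch of packets, random linear coding behaves like a tandem of queues [13]–[15], and such tandems have Tracy–Widom fluctuations [16], [17]. To our knowledge, earlier work does not give the optimal second-order delay of a stream without feedback.

### D. Challenges and Contributions

Write $\kappa=\ln(1/\varepsilon)$ and $X=L^{1/3}\kappa^{2/3}$. The following heuristic explains the difficulty. At reliability $\varepsilon$, a sender without feedback is unsure of its receiver's progress by about $\kappa$ slots. If each message is spread over $W$ slots, covering this uncertainty wastes a fraction $\kappa/W$ of every link and adds delay $L\kappa/W$. The spread itself adds delay $W$. A fixed spread therefore gives an excess of order at least $\sqrt{L\kappa}$, far above $X$.

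Our results assume arbitrarily long packets and delivery probabilities in a fixed compact subinterval of $(R,1)$.

- We prove a converse for all codes, including codes that know all erasures in advance.
- We show that relays without feedback can change the spread of a message cheaply. This gives the optimal order $X$ of the excess delay when $\gamma\ln(3L)\le\kappa\le L/\gamma$, for a constant $\gamma$ (Theorem 1).
- We show that the interior links need to waste only a vanishing multiple of $\kappa/W$. This gives the exact constant when $\ln L\ll\kappa\ll L$ (Theorem 2).

Section II gives the model. Section III proves the converse, Section IV builds the code, and Section V combines them. Longer proofs are in the appendices.

*Notations:* Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameters $R,q_-,q_+$ below. They may change from line to line. Times are integers.

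## II. System Model and Definitions

The nodes are $r_0,\dots,r_L$, and link $l$ leads from $r_{l-1}$ to $r_l$. Fix $R,q_-,q_+$ and assume
$$0<R<q_-\le q_l\le q_+<1,\qquad \zeta:=(q_--R)/8. \tag{1}$$

**Source:** In slot $t\ge1$, node $r_0$ receives an independent, uniform $K$-bit message $\mathbf s(t)$.

**Channels and relays:** Each link carries one $N$-bit packet per slot, headers included. The packet is delivered if $x_l(t)=1$ and visibly erased if $x_l(t)=0$. The $x_l(t)$ are independent Bernoulli$(q_l)$ variables, defined for all $t\in\mathbb Z$ for convenience. Put $x_l(s,t]=\sum_{s<t'\le t}x_l(t')$.

As in [1], a packet may depend on everything its sender has received up to and including the current slot. Nodes may use private randomness.

**Destination:** Node $r_L$ outputs $\hat{\mathbf s}(t)$ at the end of slot $t+\Delta$. The slot error probability is
$$p_e=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\Pr(\hat{\mathbf s}(t)\ne\mathbf s(t)).$$

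**Definition 1.** $\Delta^*(\varepsilon)$ is the least $\Delta$ for which some code, with any $N$ and with $K/N\ge R$, has $p_e\le\varepsilon$. The genie-aided value $\Delta^{\rm gen}(\varepsilon)$ is defined in the same way when all nodes know all $x_l(t)$ in advance.

The genie subsumes acknowledgments, and $\Delta^{\rm gen}\le\Delta^*$.

**Definition 2.** A *block* consists of $h$ consecutive links, renumbered $1,\dots,h$, with nodes $0,\dots,h$. For a block, let
$$\tau(\theta)=\sum_{j=1}^h\frac{1-q_j}{q_j-\theta},\qquad \beta(\theta)=\theta\tau(\theta),\qquad v(\theta)=\tfrac12\theta^2(1-\theta)^2\beta''(\theta).$$
For the whole line, put $T=\tau(R)$ and $V=v(R)/R^3$.

This $V$ agrees with the abstract. For $\theta\in[R/4,R+3\zeta]$, each of $\tau,\tau',\beta''$ and $v$ is of order $h$.

**Remark 1.** The recursion in [1, Definition 3] treats every symbol reaching the destination as a new equation, which can overcount. Take two symbols per message and three per packet. During the first three slots, let link 1 deliver only in slot 2, and link 2 in slots 2 and 3. That recursion declares two messages decodable, although the relay has three equations in four unknowns. We therefore track the rank at every node and use no result of [1].

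## III. Characterization of the Min-Cut Backlog

Fix a block. Let $F_0(a,t)=(t-a)^+$. For $j\ge1$, let $F_j(a,t)=0$ if $t\le a$, and otherwise
$$F_j(a,t)=\min\{F_{j-1}(a,t),\,F_j(a,t-1)+x_j(t)\}. \tag{2}$$
Unrolling gives, for $j\ge1$ and $a\le t$,
$$F_j(a,t)=\min_{a\le s\le t}\big(F_{j-1}(a,s)+x_j(s,t]\big)=\min_{a=t_0\le\dots\le t_j=t}\ \sum_{i=1}^jx_i(t_{i-1},t_i]. \tag{3}$$
This min-cut is the first-passage time studied by Seppäläinen [18].

The function $F_j(a,\cdot)$ counts departures from the $j$th queue of a tandem fed by one customer in every slot after $a$. In each slot, both a queue's new length and its departure indicator are nondecreasing in its old length and its arrival indicator. Hence
$$0\le F_j(a',t)-F_j(a',s)\le F_j(a,t)-F_j(a,s)\qquad(a\le a',\ s\le t). \tag{4}$$

For $0<\theta<q_-$, define the flow of rate $\theta$, for $t\ge0$, and the backlog:
$$H_j^\theta(t)=\min_{0\le a\le t}\big(\theta a+F_j(a,t)\big),\qquad B(\theta,t)=\sup_{a\le t}\big(\theta(t-a)-F_h(a,t)\big).$$
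We omit $t$ from $B$ when only its law matters. We have $H_0^\theta(t)=\theta t$ and
$$H_j^\theta(t)=\min_{0\le s\le t}\big(H_{j-1}^\theta(s)+x_j(s,t]\big),\qquad H_h^\theta(t)\ge\theta t-B(\theta,t). \tag{5}$$
In particular, $H_j^\theta\le H_{j-1}^\theta$ and $0\le H_j^\theta(t)-H_j^\theta(t-1)\le x_j(t)$.

**Lemma 1.** There is a constant $z_0>0$ with the following property. For $\theta\in[R/2,R+2\zeta]$ and $0<z\le z_0$, there are $\Lambda_j\ge0$, depending only on $q_j,z,\theta$, such that $\Lambda=\sum_j\Lambda_j$ satisfies
$$\mathbb E\,e^{z(\theta(t-a)-F_h(a,t))}\le e^{\Lambda}\quad(a\le t),\qquad \Lambda=z\beta(\theta)+\frac{v(\theta)z^3}{12}+O(hz^4). \tag{6}$$
If also $z\ge z_0/h$, then
$$\ln\mathbb E\,e^{z(B(\theta)-\beta(\theta))}=\frac{v(\theta)z^3}{12}+O(hz^4+\ln 3h). \tag{7}$$

**Lemma 2.** The following hold uniformly for $\theta\in[R/2,R+2\zeta]$.

(a) If $k\ge\ln3h$, then $\Pr\big(B>\beta+C(h^{1/3}k^{2/3}+k)\big)\le e^{-k}$.

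(b) If $C\ln3h\le k\le h$, then $\Pr\big(B\ge\beta+ch^{1/3}k^{2/3}\big)>e^{-k}$.

(c) If $k/\ln 3h\to\infty$ and $k/h\to0$, then for each fixed $y>0$,
$$\ln\Pr\big(B\ge\beta+yv^{1/3}k^{2/3}\big)=-\big(\tfrac43y^{3/2}+o(1)\big)k .$$

Both lemmas are proved in Appendix A. The exponent in (c) is the familiar Tracy–Widom upper tail. Extracting it from a stationary model follows the idea of Emrah, Janjigian and Seppäläinen [20].

**Proposition 1.** Let $\ln3L\le\kappa\le L$. Every genie-aided code with $K/N\ge R$, deadline $\Delta$ and $p_e\le\varepsilon$ satisfies, for the whole line,
$$\Pr\big(B(R)\ge R\Delta+1\big)\le CL\varepsilon .$$

*Proof:* By Lemma 2(a), we can choose $m=\lceil CL\rceil$ with $\Pr(B(R+2\zeta)\ge2\zeta m)\le\varepsilon$. Since $p_e\le\varepsilon$, some window $(t-m,t]$ of messages has error probabilities summing to at most $2m\varepsilon$. Let $E$ be the event that some $a\in[t-m,t]$ satisfies
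$$F_L(a,t)\le R(t-a-\Delta)-1. \tag{8}$$

Fix an erasure pattern in $E$, such an $a$, and a minimizing cut in (3). Condition also on all private randomness and on all messages outside $(a,t-\Delta]$. Consider the $F_L(a,t)$ packets delivered on the links $l$ during the intervals $(t_{l-1},t_l]$. By induction on $l$, they determine everything $r_l$ receives up to time $t_l$.

The destination therefore has at most $2^{NF_L(a,t)}$ possible observations by time $t$. By (8), the messages in $(a,t-\Delta]$ have at least twice as many joint values. With conditional probability at least $1/2$, one of them is decoded wrongly. Thus $\Pr(E)\le4m\varepsilon$.

If (8) holds for some $a<t-m$, then $B(R+2\zeta,t)\ge2\zeta m$. The probability in the statement is therefore at most $(4m+1)\varepsilon$. ∎

## IV. Construction of Codes Without Feedback

From now on, assume $\kappa\ge\ln3L$ and fix
$$n=\lceil\varepsilon^{-3}\rceil,\qquad k=\lceil2\kappa/\zeta^2\rceil. \tag{9}$$
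We construct a code for $n$ slots and restart it every $n$ slots.

### A. From Allocations to Codes

**Definition 3.** An *allocation* gives message $g\in[1,n]$ a weight $w_g(l,t)\ge0$ on link $l$ in slot $t$, subject to two conditions.

1. Always $\sum_gw_g(l,t)\le\bar w$, for some deterministic $\bar w<1/R$.
2. Each sender can compute its weights and its outgoing header from the headers and erasures it has observed. Headers come from a fixed finite set and depend only on erasures.

The *fluid rank* of message $g$ is defined by $\rho_0(t)=\mathbf 1\{t\ge g\}$, $\rho_l(0)=0$, and
$$\rho_l(t)=\min\{\rho_{l-1}(t),\ \rho_l(t-1)+w_g(l,t)x_l(t)\}. \tag{10}$$

**Proposition 2.** Every allocation yields a feedback-free code with $K/N\ge R$ in which each message $g\le n-\Delta$ has error probability at most $\Pr(\rho_L(g+\Delta)<1)+\varepsilon/8$.

*Proof:* We use standard random linear coding within each message [14], [22]. Split a message into $m$ vectors of length $J$ over a field $\mathbb F$ of characteristic two. On link $l$ in slot $t$, send $\lceil mw_g(l,t)\rceil$ independent uniform combinations of the sender's vectors for $g$, with their coefficient vectors.

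Apart from a header, which also lists these counts, a packet needs at most $(m\bar w+n)(J+m)$ field symbols. Choose $m$ with $m\bar w+n<m/R$, then $|\mathbb F|\ge8Lm/\varepsilon$, and then $J$ so large that $K/N\ge R$.

While the receiver's span is smaller than the sender's, a delivered combination enlarges it with conditional probability at least $1-1/|\mathbb F|$. At most $m$ enlargements occur per link. So, except with probability $\varepsilon/8$, every such combination for $g$ enlarges the span. By (10), the rank at $r_l$ is then at least $m\rho_l(t)$, and rank $m$ permits decoding. ∎

For $0<\nu\le1/4$, define the probability density
$$p(y)=\big(\nu+(1-\nu)(2-4|y|)\big)\mathbf 1\{|y|\le\tfrac12\},$$
and let $\Phi$ be its distribution function. The density is symmetric and unimodal. On its support it is 4-Lipschitz and lies between $\nu$ and 2.

**Definition 4.** A node is *$(b,W)$-punctual* for message $g$ if its fluid rank is at least $\Phi((t-g-b)/W)$ for every $t\in[0,n]$.

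Thus $b$ is a mean delay and $W$ is a spread. The source is $(W/2,W)$-punctual for any $W$. A $(b,W)$-punctual destination has $\rho_L(g+\Delta)=1$ whenever $\Delta\ge b+W/2$ and $g+\Delta\le n$.

**Lemma 3.** With probability at least $1-12\varepsilon^9$, a given block is *regular*, meaning that for all $0\le s\le t\le n$ and $0<\theta\le R+\zeta$,
$$H_j^\theta(t)-H_j^\theta(s)\le(R+3\zeta)(t-s)+2\zeta k\qquad(0\le j\le h), \tag{11}$$
$$x_j(s,t]\ge(R+7\zeta)(t-s)-\zeta k\qquad(1\le j\le h). \tag{12}$$

The proof is in Appendix A.

### B. Changing the Spread

**Proposition 3.** There are constants $\alpha\in(0,1)$, $C_0\ge4$ and $C$, independent of $\nu$, with the following property. Suppose
$$b\ge0,\qquad C_0k\le W\le h/C_0,\qquad W'/W\in\{1+\alpha,(1+\alpha)^{-1}\}.$$
Then a block of $h$ links has an allocation for which the following holds with probability at least $1-\varepsilon^6$. For every $g\ge k+W$, if the first node is $(b,W)$-punctual, then the last node is $(b',W')$-punctual, where
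$$b'=b+\tau(R)+C\Big(\frac{hk}{W}+\frac{W^2}{h}\Big). \tag{13}$$

The proof is in Appendix B. The idea is to divide each link among virtual queues with slightly different loads. Their different speeds stretch or compress a message. Load differences of order $W/h$ suffice, and their first-order effects on the mean delay cancel, leaving $W^2/h$.

The sender cannot observe these queues. However, their progress is concave in the inverse load and their min-cuts are ordered. This lets the sender predict their combined demand for each message with total waste $O(k/W)$.

### C. Transport at a Fixed Spread

**Proposition 4.** Fix a sufficiently small $\nu$. Let $L\to\infty$ with $\kappa/\ln L\to\infty$ and $\kappa/L\to0$. Suppose $L/2\le h\le L$, $b\ge0$, and $W\asymp k^{1/3}(\nu L)^{2/3}$.

For large $L$, a block of $h$ links has an allocation with the following property. For each $g$, outside an event of probability $\varepsilon/8$, a $(b,W)$-punctual first node implies a $(b',W)$-punctual last node, where
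$$b'=b+\tau(R)+V^{1/3}(3\kappa/4)^{2/3}+C\nu^{1/3}X. \tag{14}$$
The constant $C$ does not depend on $\nu$.

The proof is in Appendix C. Here the sender reserves extra capacity only at the edges of $p$, where the density is $\nu$. In the interior it accepts a loss of order $m^2/(\nu W)$ during a busy period of length $m$. These losses are negligible because a nearly minimal cut spends little time in long busy periods.

## V. Characterization of the Optimal Delay

**Theorem 1.** Assume (1), with packet length unrestricted as in Definition 1. There are constants $\gamma,c,C$ such that, whenever $\gamma\ln(3L)\le\kappa\le L/\gamma$,
$$T+cL^{1/3}\kappa^{2/3}\le\Delta^{\rm gen}(\varepsilon)\le\Delta^*(\varepsilon)\le T+CL^{1/3}\kappa^{2/3}.$$

*Proof:* For large $\gamma$, the bound in Proposition 1 is below $e^{-\kappa/2}$. Lemma 2(b), with $\kappa/2$ in place of $k$, gives $R\Delta+1>RT+cX$. This proves the lower bound.

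For the upper bound, let
$$W_i=4C_0^2k(1+\alpha)^i,\qquad h_i=\lceil W_i^{3/2}k^{-1/2}\rceil .$$
Then $h_i\ge C_0W_{i+1}$. By Proposition 3, a block of between $h_i$ and $Ch_i$ links changes the spread from $W_i$ to $W_{i+1}$, or back, at excess delay $O(\sqrt{kW_i})$.

Given $L'\ge h_0$, take the largest $m$ with $\sum_{i<m}h_i\le L'$. Geometric growth gives $W_m\asymp k^{1/3}L'^{2/3}$. Any $L'$ or $L'+1$ consecutive links can be divided into these blocks, in either order, by adding the $O(h_{m-1})$ leftover links to the largest block. Call the result a *ladder*. It changes the spread from $W_0$ to $W_m$, or back, at total excess delay
$$O\Big(\sum_{i<m}\sqrt{kW_i}\Big)=O(L'^{1/3}k^{2/3}). \tag{15}$$

Take $\nu=1/4$ and $L'=\lfloor L/2\rfloor$, which is at least $h_0$ for large $\gamma$. Use a widening ladder followed by a narrowing one. The terms $\tau(R)$ add up to $T$, and the two ends cost $W_0=O(k)=O(X)$. Thus $\Delta=T+O(X)$ suffices for every message $g\in[k+W_m,n-\Delta]$, outside an event of probability $L\varepsilon^6$.

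The other messages form a fraction $O(L/n)=O(\varepsilon^2)$. Proposition 2 gives $p_e\le\varepsilon/8+O(\varepsilon^2)$, which is at most $\varepsilon$ for large $\gamma$. ∎

**Theorem 2.** Assume (1), with packet length unrestricted. Let $L\to\infty$ with $\kappa/\ln L\to\infty$ and $\kappa/L\to0$. Then both $\Delta^*(\varepsilon)$ and $\Delta^{\rm gen}(\varepsilon)$ equal
$$\boxed{\,T+(1+o(1))\,V^{1/3}\big(\tfrac34\ln\tfrac1\varepsilon\big)^{2/3}.}$$

*Proof:* Fix $0<y<(3/4)^{2/3}$. By Lemma 2(c), the probability that $B(R)\ge RT+yRV^{1/3}\kappa^{2/3}$ eventually exceeds the bound $CL\varepsilon=e^{-(1-o(1))\kappa}$ of Proposition 1. Hence
$$\Delta^{\rm gen}\ge T+yV^{1/3}\kappa^{2/3}-1/R.$$
Let $y\uparrow(3/4)^{2/3}$.

For achievability, fix a small $\nu$. Put a widening ladder on the first $\lfloor\nu L\rfloor$ links and a narrowing ladder on the last $\lfloor\nu L\rfloor$ links. Use Proposition 4 between them, with $W=W_m$. By (14) and (15), a deadline
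$$\Delta=T+V^{1/3}(3\kappa/4)^{2/3}+O(\nu^{1/3}X)+O(k)$$
gives $p_e\le\varepsilon/4+O(\varepsilon^2)\le\varepsilon$. Now $k=o(X)$ and $V\asymp L$. Let $L\to\infty$ and then $\nu\to0$. ∎

**Corollary 1.** Assume (1), with packet length unrestricted. Let $\Delta=T+y$, where $L^{1/3}(\ln L)^{2/3}\ll y\ll L$. With or without the genie, the infimum $p_e^*$ over codes of rate at least $R$ satisfies
$$\ln p_e^*=-\big(\tfrac43+o(1)\big)\,y^{3/2}/\sqrt V .$$

*Proof:* Apply Theorem 2 with $\kappa=(1\pm\iota)\frac43y^{3/2}/\sqrt V$, and let $\iota\downarrow0$. ∎

**Example 1.** For $q_l=0.9$ and $R=2/3$, Theorem 2 gives $\Delta^*=3L/7+(0.872\ldots+o(1))L^{1/3}\kappa^{2/3}$.

## VI. Conclusion

For long packets, links satisfying (1), and $\ln L\ll\ln(1/\varepsilon)\ll L$, we determined the first two terms of the optimal streaming delay. A code without feedback attains both. Its packet length grows with $L$ and $1/\varepsilon$, and we have not tried to minimize it. Fixed packet lengths, and the exact second-order constant for polynomially small $\varepsilon$, are not settled here.

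## Appendix A: Proofs of Lemmas 1–3

### The stationary tandem

We recall the theorem of Hsu and Burke [19], with its proof. Fix $0<\lambda<q_-$. Let $Y_0(t)$, $t\in\mathbb Z$, have i.i.d. Bernoulli$(\lambda)$ increments, independent of the erasures. Define
$$Y_j(t)=\min_{s\le t}\big(Y_{j-1}(s)+x_j(s,t]\big)=\min_{a\le t}\big(Y_0(a)+F_j(a,t)\big),\qquad Q_j=Y_{j-1}-Y_j .$$
The second formula for $Y_j$ also holds when $j=0$.

Suppose $Y_{j-1}$ has i.i.d. Bernoulli$(\lambda)$ increments. Since $q_j>\lambda$, the minimum over $s$ is attained. The process $Q_j$ is then a stationary birth–death chain with law
$$\pi_i=(1-\omega_j)\omega_j^i,\qquad \omega_j=\frac{\lambda(1-q_j)}{q_j(1-\lambda)}.$$
The probability that a slot has a departure and ends in state $i$ is
$$q_j\big((1-\lambda)\pi_{i+1}+\lambda\pi_i\big)=\lambda\pi_i .$$
So the departure indicator and the new state are independent. By induction over slots, the departures up to time $t$ are i.i.d. Bernoulli$(\lambda)$ and independent of $Q_j(t)$. Downstream queue lengths at time $t$ depend only on these departures and on downstream erasures. Hence $Q_1(t),\dots,Q_h(t)$ are independent, and their sum is
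$$Q=\max_{a\le t}\big(Y_0(t)-Y_0(a)-F_h(a,t)\big). \tag{16}$$

### Proof of Lemma 1

Take $z_0\le\min\{R,\zeta\}/8$. The proof of (6) also covers every $\theta$ within $z_0$ of the stated interval.

Choose $\lambda$ with $1-\lambda+\lambda e^z=e^{z\theta}$, and put $\lambda_y=\lambda e^y/(1-\lambda+\lambda e^y)$. Then
$$\int_0^z\lambda_y\,dy=z\theta,\qquad \frac{d\lambda_y}{dy}=\lambda_y(1-\lambda_y).$$
For $0\le y\le z$, it follows that $|\lambda_y-\theta|\le z/4$ and
$$\lambda_y-\theta=\theta(1-\theta)(y-z/2)+O(z^2).$$

Put $\Lambda_j=\ln\mathbb Ee^{zQ_j}$. Then
$$\Lambda_j=\int_0^z\frac{\omega_je^y}{1-\omega_je^y}\,dy=\int_0^z\frac{\lambda_y(1-q_j)}{q_j-\lambda_y}\,dy .$$
Thus $\Lambda=\Lambda(z,\theta)=\int_0^z\beta(\lambda_y)\,dy$. Expand $\beta$ about $\theta$. The linear term integrates to zero, the quadratic term gives $vz^3/12$, and the error is $O(hz^4)$.

Next, $\mathbb Ee^{z(Y_0(t)-Y_0(a))}=e^{z\theta(t-a)}$. Keeping one term of (16) and using independence proves the inequality in (6).

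For (7), put $d=z_0/h$. Summing (6) over $a$ at rate $\theta+d$ gives
$$\mathbb Ee^{zB(\theta)}\le\frac{e^{\Lambda(z,\theta+d)}}{1-e^{-zd}}.$$
Now choose $\lambda$ for the rate $\theta-d$. By (16),
$$Q\le B(\theta,t)+\max_{a\le t}\big(Y_0(t)-Y_0(a)-\theta(t-a)\big),$$
and the two terms are independent. Bounding the exponential of the maximum by a sum gives
$$e^{\Lambda(z,\theta-d)}\le\frac{\mathbb Ee^{zB(\theta)}}{1-e^{-zd}}.$$
For $z\ge z_0/h$, we have $-\ln(1-e^{-zd})=O(\ln3h)$. Replacing $\theta\pm d$ by $\theta$ changes $\beta$ and $v$ by $O(1)$. This proves (7). ∎

### Proof of Lemma 2

Let $\Psi(z)$ be the left side of (7).

(a) At $z=z_0\min\{1,(k/h)^{1/3}\}$ we have $\Psi(z)\le Ck$. Apply Chernoff's bound.

(b) Take $z=c_1(k/h)^{1/3}$, with $c_1$ small. If $k/\ln3h$ exceeds a sufficiently large constant, (7) gives $\Psi(z)\ge c_2k\ge2$ and $\Psi(2z)\le k$. Suppose $y\ge0$ and $\Pr(B-\beta\ge y)\le e^{-k}$. By Cauchy–Schwarz,
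$$e^{c_2k}\le e^{zy}+\big(e^{-k}e^{\Psi(2z)}\big)^{1/2}\le2e^{zy}.$$
Hence $y\ge c_2k/(2z)$, which proves (b).

(c) Put $\xi=(B-\beta)/(v^{1/3}k^{2/3})$. By (7), $k^{-1}\ln\mathbb Ee^{k\sigma\xi}\to\sigma^3/12$ for each $\sigma>0$. Chernoff's bound at $\sigma=2\sqrt y$ gives the upper bound.

For the lower bound, fix $y'>y$ and tilt the law by $e^{k\sigma\xi}$ with $\sigma=2\sqrt{y'}$. Chernoff bounds at parameters on either side of $\sigma$ show that $\xi\to y'$ in probability under the tilted law. Undoing the tilt gives $\Pr(\xi\ge y)\ge\exp(-k(\frac43y'^{3/2}+o(1)))$. Let $y'\downarrow y$. ∎

### Proof of Lemma 3

We compare increments with the stationary tandem, in the manner of [21]. Take $\lambda=R+2\zeta$. Consider (12) together with
$$Y_0(t)-Y_0(s)\ge(R+\zeta)(t-s)-\zeta k,\qquad Y_j(t)-Y_j(s)\le(R+3\zeta)(t-s)+\zeta k .$$
On an interval of length $m\ge1$, Hoeffding's inequality bounds each failure probability by $e^{-2\zeta^2(m+k)^2/m}\le e^{-8\zeta^2k}\le\varepsilon^{16}$. The union over $j$ and over intervals in $[0,n]$ has probability at most $(2h+2)(n+1)^2\varepsilon^{16}\le12\varepsilon^9$.

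Assume that none fails. Let $a$ attain the minimum for $H_j^\theta(s)$, and let $a'$ attain it for $Y_j(t)$. If $a'\le a$, then (4) gives
$$H_j^\theta(t)-H_j^\theta(s)\le F_j(a,t)-F_j(a,s)\le F_j(a',t)-F_j(a',s)\le Y_j(t)-Y_j(s).$$
If $a'>a$, use $a'$ as a candidate for $H_j^\theta(t)$ and $a$ as a candidate for $Y_j(s)$. This gives
$$H_j^\theta(t)-H_j^\theta(s)\le Y_j(t)-Y_j(s)+\theta(a'-a)-\big(Y_0(a')-Y_0(a)\big)\le Y_j(t)-Y_j(s)+\zeta k .$$
Both cases imply (11). ∎

## Appendix B: Proof of Proposition 3

In this appendix and the next, fluid ranks are indexed by the block's own node numbers.

*Step 1: The target flow.* Let $U=2/R$ and $\mathcal T(u)=\tau(1/u)$. On $[1/(R+\zeta),U]$ we have $-\mathcal T'\asymp h$ and $|\mathcal T''|\le Ch$. Put
$$u_0=1/R-2C_1k/W,$$
where $C_1$, fixed in Step 2, depends only on $R$. Choose $\delta>0$ such that
$$\mathcal T(u_0-\delta)-\mathcal T(u_0+\delta)=|W'-W| . \tag{17}$$
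For large $C_0$, such a $\delta$ exists, with $\delta\le\min\{1/2,C\alpha W/h\}$ and $I:=[u_0-\delta,u_0+\delta]\subset[1/(R+\zeta),U]$. Put $M=W/(2\delta)$, so that
$$M\ge W\ge4k,\qquad M\ge ch/\alpha .$$

Let $\sigma$ be the sign of $W'-W$. For $u\in I$, define
$$Z_{j,t}(u)=uH_j^{1/u}(t)=\min_{0\le a\le t}\big(a+uF_j(a,t)\big),\qquad \varphi_{j,t}(u)=Z_{j,t}(u)+\sigma M(u-u_0)-b .$$
Both functions are concave and piecewise linear in $u$. Let $\mu$ be the law of $u_0+2\delta\xi$, where $\xi$ has density $p$. The target flow of message $g$ is
$$f_j(t)=\mu\{u:\varphi_{j,t}(u)\ge g\}.$$
Since $Z_{0,t}=t$ and $p$ is symmetric, $f_0(t)=\Phi((t-g-b)/W)$. Also $f_j\le f_{j-1}$.

*Step 2: The allocation.* Node $j-1$ sends the header $(F_{j-1}(a,t))_{0\le a\le t}$. If it arrives, node $j$ applies (2). Otherwise $F_j(a,t)=F_j(a,t-1)$. Thus every node knows its own functions $\varphi_{j,t}$.

In slot $t>k$, the sender on link $j$ uses the reference function
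$$\chi=\begin{cases}\varphi_{j-1,t},&\sigma=1,\\ \varphi_{j-1,t-k},&\sigma=-1.\end{cases}$$
It sets all weights to zero unless $t>k$ and $\sigma\chi'\ge M/2$ almost everywhere on $I$. When these conditions hold, $\chi$ is strictly monotone. For $y=\chi(u)$, put
$$G_1(y)=u,\qquad G_2(y)=p\Big(\frac{u-u_0}{2\delta}\Big),\qquad G_3(y)=\frac1{|\chi'(u)|}.$$
Use one-sided derivatives at corners and endpoints, and extend each $G_i$ by zero outside $\chi(I)$. Write $G^{[D]}(y)=\sup_{|y'-y|\le D}G(y')$. With $D=U(k+1)$, define
$$w_g(j,t)=\frac{G_1^{[D]}(g)\,G_2^{[D]}(g)\,G_3^{[D]}(g)}{2\delta(1-2k/M)}. \tag{18}$$

The superlevel sets of each $G_i$ at positive heights are intervals. For $G_3$ this follows from the concavity of $\chi$. Integrating over heights gives $\int(G_i^{[D']}-G_i)=2D'\sup G_i$ for any $D'>0$. The three suprema are at most $U$, $2$ and $2/M$. A change of variables and the symmetry of $p$ give $\int G_1G_2G_3=2\delta u_0$. Therefore
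$$\sum_g\prod_iG_i^{[D]}(g)\le\int\prod_iG_i^{[D+1/2]}\le2\delta u_0+\frac{12U(2D+1)}M .$$
Since $2\delta M=W$ and $M\ge W\ge4k$, we obtain $\sum_gw_g\le u_0+C_1k/W$ for a constant $C_1$ depending only on $U$. This bound is below $1/R$, so (18) is an allocation.

*Step 3: Comparison of slopes.* Assume that the block is regular and that
$$B(\theta,t)\le\beta(\theta)+Ch^{1/3}k^{2/3}\quad\text{for }0\le t\le n,\ \ \theta\in\Big\{R+2\zeta,\frac1{u_0-\delta},\frac1{u_0+\delta}\Big\}. \tag{19}$$
By Lemmas 2(a) and 3, this has probability at least $1-12\varepsilon^9-3(n+1)e^{-k}\ge1-\varepsilon^6$.

Exclude the finitely many $u$ at which some $Z_{j,t}$ is not differentiable. All minimizers for $Z_{j,t}(u)$ then have the same slope and value, so the minimizer $a_{j,t}$ is unique, and
$$Z'_{j,t}(u)=F_j(a_{j,t},t)=\frac{Z_{j,t}(u)-a_{j,t}}u . \tag{20}$$
Comparison with the candidate $a=t$ gives $F_j(a_{j,t},t)\le(R+\zeta)(t-a_{j,t})$. Since $F_j\ge F_h$, it follows that $\zeta(t-a_{j,t})\le B(R+2\zeta,t)\le Ch$. Choosing $\alpha$ small therefore ensures
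$$0\le Z'_{j,t}\le Ch\le M/2 .$$
In particular, $\sigma\chi'\ge M/2$.

The minimizer $a_{j,t}$ is nondecreasing in $t$. Indeed, suppose $s<t$ and $a_{j,t}<a_{j,s}$. The first candidate is strictly better at time $t$, and by (4) it is then strictly better at time $s$ as well, a contradiction.

Let $t>k$. If $t-s>k$, then (11) and (12) give $x_j(s,t]>H_{j-1}^{1/u}(t)-H_{j-1}^{1/u}(s)$. So the minimum in (5) is attained at some $s\in[t-k,t]$, and
$$Z_{j,t}(u)=Z_{j-1,s}(u)+u\,x_j(s,t].$$
By (3), $a_{j-1,s}$ is also a minimizer for $Z_{j,t}(u)$. We conclude that
$$Z_{j-1,t-k}\le Z_{j,t}\le Z_{j-1,t}\le Z_{j-1,t-k}+uk,\qquad a_{j-1,t-k}\le a_{j,t}\le a_{j-1,t}.$$
Substitution in (20) gives
$$Z'_{j-1,t}-k\le Z'_{j,t}\le Z'_{j-1,t-k}+k .$$
Use the left inequality if $\sigma=1$ and the right one if $\sigma=-1$. In both cases,
$$|\varphi_{j,t}-\chi|\le Uk\ \text{ on }I,\qquad \sigma\varphi'_{j,t}\ge(1-2k/M)|\chi'|\ \text{ a.e.} \tag{21}$$

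*Step 4: The allocation supports the flow.* The increment $f_j(t)-f_j(t-1)$ equals $\mu(E)$, where
$$E=\{u\in I:\varphi_{j,t-1}(u)<g\le\varphi_{j,t}(u)\}.$$
This set is empty if $x_j(t)=0$. For $u\in E$ we have $g\le\varphi_{j,t}(u)<g+u$, so $|\chi(u)-g|\le D$ by (21). Since $\chi$ is monotone, the last bound holds throughout the convex hull of $E$.

The values of $\varphi_{j,t}$ on $E$ thus differ by at most $G_1^{[D]}(g)$. On the hull, $\sigma\varphi_{j,t}'\ge(1-2k/M)/G_3^{[D]}(g)$. Hence
$$\operatorname{diam}E\le\frac{G_1^{[D]}(g)\,G_3^{[D]}(g)}{1-2k/M}.$$
The density of $\mu$ on $E$ is at most $G_2^{[D]}(g)/(2\delta)$. Therefore
$$f_j(t)-f_j(t-1)\le w_g(j,t)x_j(t)\qquad(t>k).$$
For $t\le k$ we have $f_j(t)\le f_0(t)=0$, since $g\ge k+W$. Punctuality gives $\rho_0\ge f_0$, and induction in (10) now gives $\rho_j\ge f_j$ for all $j$.

*Step 5: The last node.* By (5) and (19), $Z_{h,t}(u)\ge t-\mathcal T(u)-Ch^{1/3}k^{2/3}$ at both endpoints of $I$. Let $\bar{\mathcal T}$ be the average of the two endpoint values of $\mathcal T$. Concavity and (17) give, for $|y|\le1/2$,
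$$\varphi_{h,t}(u_0+2\delta y)\ge t-b-\bar{\mathcal T}-Ch^{1/3}k^{2/3}+\big(\sigma W+|W'-W|\big)y .$$
The coefficient of $y$ equals $\sigma W'$. So the last node is $(b+\bar{\mathcal T}+Ch^{1/3}k^{2/3},W')$-punctual. Finally,
$$\bar{\mathcal T}\le\tau(R)+Ch(k/W+\delta^2),\qquad h^{1/3}k^{2/3}=(hk/W)^{2/3}(W^2/h)^{1/3}.$$
Together with $\delta\le CW/h$, these imply (13). ∎

## Appendix C: Proof of Proposition 4

Here $o(1)$ refers to $L\to\infty$ with $\nu$ fixed. Constants remain independent of $\nu$. Put
$$\theta=R+\frac{2\nu k+3R}{W},\qquad \bar\theta=R+5\zeta,\qquad \eta=\frac4{\nu\theta W}.$$
Since $k/W\to0$, we have $\eta k\to0$. We may assume $\theta\le R+\zeta$, $\eta k\le\zeta/4$ and $\nu^2\le\zeta/4$.

*Step 1: The virtual flow and the allocation.* Define a discounted service
$$S_j(s,t)=\sum_{s<t'\le t}\big(1-\eta\min\{t'-s,k\}\big)x_j(t').$$
Let $A_0(t)=\theta t$ and, for $j\ge1$,
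$$\hat A_j(t)=\min_{0\le s\le t}\big(A_{j-1}(s)+S_j(s,t)\big),\qquad A_j(t)=\min_{i=0,\dots,\lfloor t/k\rfloor}\big(\hat A_j(t-ik)+i\bar\theta k\big). \tag{22}$$
The second minimum is a traffic regulator of the kind used in network calculus [23]. By induction,
$$A_j(t)\le\theta t,\qquad 0\le A_j(t)-A_j(t-1)\le1,\qquad A_j(t+k)\le A_j(t)+\bar\theta k . \tag{23}$$
Indeed, monotonicity of $A_{j-1}$ gives $0\le\hat A_j(t)-\hat A_j(t-1)\le x_j(t)$. The only candidate for $A_j(t)$ with no counterpart at $t-1$ has $ik=t$, and its value $\bar\theta t$ exceeds $A_j(t-1)$.

Node $j-1$ sends the header $(A_{j-1}(s))_{0\le s\le t}$, which has finitely many possible values. Since $\hat A_j$ does not change in an erased slot, node $j$ always knows $A_j$.

Let $\tilde p$ equal $p$ on $[-\frac12,\frac12]$, equal $\nu$ for $\frac12<|y|\le\frac12+\frac{k}{\theta W}$, and vanish elsewhere. Write $y_g(A)=(A/\theta-g-b)/W$ and set
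$$w_g(j,t)=\frac{\tilde p\big(y_g(A_{j-1}(t))\big)}{\theta W},\qquad f_j(t)=\Phi\big(y_g(A_j(t))\big).$$
The sum of a nonnegative unimodal function over the integers is at most its integral plus its maximum. Hence
$$\sum_gw_g(j,t)\le\frac1\theta\Big(1+\frac{2\nu k/\theta+2}{W}\Big)<\frac1R ,$$
so the weights form an allocation.

*Step 2: The allocation supports the flow.* Assume from now on that the block is regular. The function $\tilde p$ is 4-Lipschitz on its support, and $p\ge\nu$ on $[-\frac12,\frac12]$. Thus
$$\tilde p(y')\ge(1-\eta m)p(y)\qquad\text{if }|y-y'|\le\frac m{\theta W}\text{ and }m\le k. \tag{24}$$

Let $s<t'\le s+k$. By (23), the three numbers
$$A_{j-1}(t'),\qquad A_{j-1}(s)+S_j(s,t'-1),\qquad A_{j-1}(s)+S_j(s,t')$$
lie in $[A_{j-1}(s),A_{j-1}(s)+t'-s]$. The last two differ by $(1-\eta(t'-s))x_j(t')$. By (24), the increase of $\Phi\circ y_g$ between them is at most $w_g(j,t')x_j(t')$. Summing gives, for $0\le t-s\le k$,
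$$f_{j-1}(s)+\sum_{s<t'\le t}w_g(j,t')x_j(t')\ge\Phi\big(y_g(A_{j-1}(s)+S_j(s,t))\big)\ge f_j(t). \tag{25}$$

By (12) and (23),
$$S_j(s,s+k)\ge(R+6\zeta)k-\eta k^2\ge\bar\theta k\ge A_{j-1}(s+k)-A_{j-1}(s).$$
So the middle term of (25) at $t=s+k$ is at least $f_{j-1}(s+k)$. Advancing $s$ by $k$ repeatedly shows that the left side of (25) is at least $f_j(t)$ for all $s\le t$.

Unrolling (10) gives
$$\rho_j(t)=\min_{0\le s\le t}\Big(\rho_{j-1}(s)+\sum_{s<t'\le t}w_g(j,t')x_j(t')\Big).$$
Punctuality says $\rho_0\ge f_0$. Hence $\rho_j\ge f_j$ for all $j$.

*Step 3: Routes.* A *route* leads from $(0,a)$ to $(h,t)$, with $0\le a\le t\le n$, by moves of two kinds.

- A *step* goes from $(j-1,s)$ to $(j,s+m)$ and has length $m\ge0$. Its true cost is $x_j(s,s+m]$ and its discounted cost is $S_j(s,s+m)$.
- A *jump* goes from $(j,s)$ to $(j,s+k)$, for $j\ge1$. It has length $k$, and both its costs are $\bar\theta k$.

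Write $d=t-a$ for the duration, $\Gamma$ for the total true cost and $\tilde\Gamma$ for the total discounted cost. Then $\Gamma\le\tilde\Gamma+\eta kd$. By (22), $A_h(t)$ is the minimum of $\theta a+\tilde\Gamma$ over routes.

Compare the discounted cost of each move with the change in $H^\theta$ between its endpoints. By (11), a jump costs at least this change. So does a step of length $m>k$, because (11) and (12) give
$$S_j(s,s+m)\ge(R+6\zeta)m-\zeta k\ge H^\theta_{j-1}(s+m)-H^\theta_{j-1}(s)$$
and $H_j^\theta\le H_{j-1}^\theta$. By (5), a step of length $m\le k$ costs at least the change minus $\eta m^2$. Summing along a minimizing route gives
$$\theta t-A_h(t)\le B(\theta,t)+\eta\sum_{\text{steps with }m\le k}m^2. \tag{26}$$

*Step 4: Long moves are expensive.* Put $k_0=\lceil\sqrt{k\ln L}\rceil$, so that $\ln L\ll k_0\ll k$. Call a move *long* if its length exceeds $k_0$. Every jump is long. Let $\ell$ be the total length of a route's long moves. We claim that, with probability $1-o(\varepsilon)$, every route satisfies
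$$\theta'd-\Gamma+\zeta\ell\le\beta(\theta')+\nu^2(L+d)\qquad\text{for }\theta'\in\{\theta,\theta+\zeta\}. \tag{27}$$

Fix $t$, $d$ and the list of long moves, including their types, links and endpoints. The remaining stretches of the route cross disjoint sub-blocks between fixed times. The cost of each stretch is at least the min-cut (3) of its sub-block. Let $\Gamma_0\le\Gamma$ be the sum of these min-cuts and of the true costs of the long moves. Its random terms involve disjoint links and are independent.

Take $z=c\nu$, with $c$ small. Apply (6) to each stretch. A long move of length $m$ satisfies $\mathbb Ee^{z(\theta'm-\text{cost})}\le e^{-z\zeta m}$. For a jump this is immediate, and for a step it follows from Hoeffding's lemma. Since every $\Lambda_j\ge0$,
$$\mathbb Ee^{z(\theta'd-\Gamma_0+\zeta\ell)}\le e^{z\beta(\theta')+CLz^3}.$$
By Markov's inequality, the probability that some route with this list violates (27) for a given $\theta'$ is at most $e^{-c\nu^3(L+d)}$.

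To count the lists, divide the times into at most $d/k_0+1$ groups of at most $k_0$ consecutive times. Each group contains at most one start and one end of a long move. So the number of lists is at most
$$\big((2hk_0+1)(k_0+1)\big)^{d/k_0+1}\le e^{C(d/k_0+1)\ln L}.$$
This is $e^{o(L+d)}$ uniformly in $d$, and $n=e^{o(L)}$. Summing over lists, $d$, $t$ and $\theta'$ gives at most $e^{-c\nu^3L}$ for large $L$. This is $o(\varepsilon)$, which proves the claim.

*Step 5: The deadline.* Assume (27). Suppose that $\theta t-A_h(t)>\beta(\theta)$. A minimizing route then satisfies
$$\theta d-\Gamma>\beta(\theta)-\eta kd .$$
Inequality (27) at $\theta'=\theta+\zeta$ gives $(\zeta-\eta k-\nu^2)d\le CL$, so $d\le CL$. At $\theta'=\theta$, it then gives $\ell\le C(\nu^2+\eta k)L$. Consequently,
$$\eta\sum_{m\le k}m^2\le\eta(k_0d+k\ell)\le C\eta kL\,(\nu^2+o(1))\le C\nu^{1/3}X,$$
where we used $\eta kL\le C\nu^{-5/3}X$. Combined with (26), this shows that for every $t\le n$,
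$$\theta t-A_h(t)\le\max\{\beta(\theta),B(\theta,t)\}+C\nu^{1/3}X. \tag{28}$$

Put $y^*=(1+\nu)v(\theta)^{1/3}(3\kappa/4)^{2/3}$ and, with $C$ as in (28),
$$b''=b+\tau(\theta)+\frac{y^*+C\nu^{1/3}X}{\theta}.$$
By Lemma 2(c),
$$\Pr\big(B(\theta)\ge\beta(\theta)+y^*\big)=\varepsilon^{(1+\nu)^{3/2}+o(1)}=o(\varepsilon/L).$$
Fix $g$, and take a union bound over the $O(L)$ times $t\in[0,n]$ with $|t-g-b''|\le W/2+1$. At all these times, (28) and Step 2 give
$$\rho_h(t)\ge\Phi\big((t-g-b'')/W\big).$$
At earlier times the right side is zero. At later times the inequality follows because $\rho_h$ is nondecreasing. Including Lemma 3 and (27), the exceptional events have total probability $o(\varepsilon)$.

Finally,
$$\tau(\theta)-\tau(R)\le\frac{CL(\nu k+1)}W\le C\nu^{1/3}X,\qquad \frac{v(\theta)^{1/3}}{\theta}\le(1+o(1))V^{1/3}.$$
Hence $b''\le b'$ for a suitable constant in (14), and the last node is $(b',W)$-punctual. ∎
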